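# Approximating the Vapnik-Chervonenkis Dimension of Multi-layer Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how accurately the Vapnik-Chervonenkis dimension of a feed-forward threshold network can be calculated from its wiring diagram. For two-layer networks with binary inputs, and for strictly layered three-layer networks with real inputs and small fan-in, we show that a bipartite matching determines it to within logarithmic factors. In both cases, one more layer makes it NP-hard to approximate to within some power of the number $W$ of weights. Our main result is that, for every $\epsilon>0$, there is a fixed depth at which it is NP-hard to distinguish architectures of dimension at least $(1-\epsilon)W$ from those of dimension at most $W^\epsilon$. Unless P = NP, no efficient estimate has a better worst-case exponent than counting the weights.

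## 1 INTRODUCTION

The designer of a neural network chooses a graph, and leaves the weights to be learned. We study the question, 'Given the graph, can we calculate, even roughly, how many examples the network will need?' For probably approximately correct learning with fixed accuracy and confidence, Blumer *et al.* [1] show that this number is proportional to the following quantity.

**Definition 1** *A class of $\{0,1\}$-valued functions* **shatters** *a finite set $S$ if its restrictions to $S$ include all $2^{|S|}$ classifications. Its* **Vapnik-Chervonenkis (VC-) dimension** *is the supremum of the sizes of the sets it shatters.*

Baum and Haussler [2] show that a threshold network with $W$ weights has VC-dimension at most $2W\log_2(eW)$, and Sakurai [3] and Maass [4] show that the logarithm can be necessary. In [5], Bartlett proves that every two-layer network with real inputs, however it is wired, has VC-dimension at least $W/3$. For these networks, counting the weights answers our question to within a log factor. For binary inputs, and for three layers, his results concern completely connected networks, as do the later capacity estimates of Baldi and Vershynin [6] and Vershynin [7] for deeper networks.

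Counting weights fails for a general graph, since many weights may lie behind a narrow bottleneck. One might hope to correct the count using cuts, flows or matchings. We give such a correction for shallow networks, and prove that none exists for deeper ones unless P = NP. For networks with connections only between adjacent layers, and hidden units of fan-in $O(\log W)$, we locate the depth at which the change occurs. The table shows the factor to within which the VC-dimension can be approximated in polynomial time, or is NP-hard to approximate.

| Layers | Binary inputs | Real inputs |
|---|---|---|
| 2 | $O(\log^2W)$ | $O(\log W)$, by [2, 5] |
| 3 | $W^{c}$ is hard | $O(\log^2W)$ |
| 4 | $W^{c}$ is hard | $W^{c}$ is hard |
| a constant $L(\epsilon)$ | $W^{1-\epsilon}$ is hard | $W^{1-\epsilon}$ is hard |

Here $c>0$ is a constant and $\epsilon>0$ is arbitrary. The exponent in the last row is the best possible.

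The complexity of the VC-dimension has been studied for other descriptions of a class. Papadimitriou and Yannakakis [8] consider classes given by a table. For classes given by a circuit, Schaefer [9] shows that the problem is $\Sigma_3^p$-complete, and Mossel and Umans [10] show that it is hard to approximate to within nearly linear factors. Their reductions build the instance into gates that compute prescribed functions. An architecture has no such gates, because every weight is free, and this case appears not to have been considered. Our reduction uses the wiring alone. It builds on a link between graph colouring and the transmission of information to many receivers, which is known in network coding [11, 12].

After fixing notation, we introduce the matching number in Section 2. Sections 3 and 4 treat networks with two and three layers, Section 5 proves the main result, and Section 6 lists the cases that remain open.

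### 1.1 NOTATION

Write $[n]=\{1,\dots,n\}$. Logarithms have base 2.

**Definition 2** *An* **architecture** *is a directed acyclic graph with a single sink, the* **output unit**. *Its sources are* **input units**, *and the remaining vertices are* **hidden units**. *Layer $U_l$ consists of the units whose longest path from an input unit has length $l$. The architecture has $L$* **layers** *if the output unit is in $U_L$. It is* **strictly layered** *if all connections join adjacent layers.*

Let $I(u)$ be the set of units with a connection to $u$, and let $d(u)=|I(u)|$ be the **fan-in** of $u$. A non-input unit outputs 1 if a weighted sum of its inputs is at least its threshold, and 0 otherwise. We write $W$ for the number of weights, including thresholds, and $m$ for the number of connections leaving input units.

As the weights range over all real values, an architecture $A$ computes a class of functions. Its VC-dimension is written $V_{\mathbb R}(A)$ for real inputs and $V_{\mathbb B}(A)$ for inputs in $\{0,1\}$. By [2],

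$$1\le V_{\mathbb B}(A)\le V_{\mathbb R}(A)\le 2W\log(eW). \tag{1}$$

In particular, the size $s$ of any shattered set satisfies $\log(s+1)=O(\log W)$.

We say that it is **NP-hard to distinguish** two properties if a polynomial-time map sends satisfiable Boolean formulae to instances with the first property, and unsatisfiable formulae to instances with the second. When the instances are architectures, our maps can make $W$ exceed any prescribed constant.

## 2 FREE SETS AND THE VC-DIMENSION

We use the following standard fact (see, for example, [13]).

**Lemma 3** *If $\Phi$ is a $D$-dimensional vector space of real functions, the indicators of the sets $\{x:\phi(x)\ge0\}$, for $\phi\in\Phi$, form a class of VC-dimension $D$. They produce at most $(s+1)^D$ classifications of any $s$ points.*

Thus a unit of fan-in $d$ has at most $(s+1)^{d+1}$ behaviours on $s$ points, once its inputs at those points are fixed. If its inputs are binary, it computes one of at most $2^{(d+1)^2}$ Boolean functions of them.

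The next definition counts connections, but discounts those that compete for the same information.

**Definition 4** *Let $A$ be strictly layered, with $L\in\{2,3\}$ layers. If $L=2$, every subset of $U_0$ is* **free**. *If $L=3$, a subset of $U_1$ is* **free** *if its members can be matched, along connections, to distinct input units.*

*A* **labelling** *assigns distinct free sets to some of the connections entering $U_{L-1}$, so that the label of a connection into $u$ is a subset of $I(u)$. The* **matching number** *$\nu=\nu(A)$ is the largest number of connections that can be labelled.*

We can compute $\nu$ in polynomial time. For each $u\in U_{L-1}$, list $W$ free subsets of $I(u)$, or all of them if there are fewer. Free sets are recognised by a matching algorithm and are closed under taking subsets, so the list can be grown by adding one element at a time to sets already found. A labelling uses fewer than $W$ sets, so any unlisted label can be exchanged for an unused listed one. Hence $\nu$ is the size of a maximum matching in a graph of polynomial size.

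**Theorem 5** *Let $A$ be as in Definition 4. Put $V=V_{\mathbb B}(A)$ and $m'=0$ if $L=2$, and put $V=V_{\mathbb R}(A)$ and $m'=m$ if $L=3$.*

(a) *$V=O((m'+\nu)\log W)$.*

(b) *In any labelling, at most $V$ units have a labelled incoming connection.*

The proof uses products of threshold functions as a basis, in the manner of Varchenko and Gel'fand [14].

**Proof** Let $y_v$ be the output of $v\in U_{L-2}$, and write $y_T=\prod_{v\in T}y_v$.

(a) We first show that, for any weights, the output of $u\in U_{L-1}$ is a linear combination of the $y_T$ with $T\subseteq I(u)$ free. Every function of binary variables is a multilinear polynomial, which settles the case $L=2$.

Suppose $L=3$ and $T$ is not free. Every term of every $|T|\times|T|$ minor of the weight vectors $w_v$, $v\in T$, vanishes. So $\sum_{v\in T}\lambda_vw_v=0$ for some $\lambda\neq0$, and

$$\kappa=\sum_{v\in T}\lambda_v(w_v\cdot x-\theta_v)$$

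does not depend on $x$. Negating $\lambda$ if necessary, we may assume that $\kappa<0$, or that $\kappa=0$ and some $\lambda_v<0$. No input then gives $y_v=1$ for exactly those $v\in T$ with $\lambda_v\ge0$, since every term of the sum would be nonnegative, and those with $\lambda_v<0$ would be positive. Therefore

$$\prod_{v\in T:\lambda_v\ge0}y_v\prod_{v\in T:\lambda_v<0}(1-y_v)=0.$$

This expresses $y_T$ through proper subsets of $T$, and induction on $|T|$ eliminates all sets that are not free.

By König's theorem, the bipartite graph joining connections to their permitted labels has a vertex cover of size $\nu$. Let $X$ be the set of units in $U_{L-1}$ with an incoming connection outside the cover. Let $\mathcal F$ be the family of free sets contained in $I(u)$ for some $u\in X$. All of $\mathcal F$ lies in the cover, so

$$|\mathcal F|+\sum_{u\in U_{L-1}\setminus X}d(u)\le\nu .$$

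On $s$ points, the layer $U_{L-2}$ has at most $(s+1)^{2m'}$ behaviours. For each of these, the units of $U_{L-1}\setminus X$ have at most $(s+1)^{2\nu}$. With both fixed, the output unit's weighted sum lies in the span of the constants, the outputs of $U_{L-1}\setminus X$, and the $y_T$ for $T\in\mathcal F$. This is a fixed space of dimension at most $\nu+1$. A shattered set therefore has $2^s\le(s+1)^{2m'+3\nu+1}$, and (a) follows from (1).

(b) We choose weights for which the $y_T$, with $T$ free, are linearly independent. If $L=2$ this holds automatically. If $L=3$, take the first-layer weights and thresholds to be algebraically independent over the rationals.

For a free set $T$, the weight vectors of $T$ are then linearly independent. Their hyperplanes have a common point with coordinates in the field generated by the parameters of $T$. This point lies on no other first-layer hyperplane. Near it we can find $2^{|T|}$ points at which $(y_v)_{v\in T}$ takes all possible values, while the other first-layer outputs stay constant. Sum over these points with signs $(-1)^{\sum_{v\in T}y_v}$. This sends $y_T$ to $\pm1$, and sends $y_{T'}$ to 0 unless $T'\supseteq T$. Applying it to a maximal set with nonzero coefficient rules out any linear relation.

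Now let each unit with a labelled incoming connection compute $y_T$ for one of its labels $T$. This is an AND, so it is a threshold function. These outputs are linearly independent, and Lemma 3 gives (b). □

## 3 TWO LAYER NETWORKS

Bartlett [5] suggests that his bounds for binary inputs should extend to limited connectivity. The following theorem gives an estimate for every wiring.

**Theorem 6** *If $A$ is a strictly layered two-layer architecture, then*

$$\frac{\nu}{9\log W}\le V_{\mathbb B}(A)=O(\nu\log W).$$

Notice that, with binary inputs, a direct connection from an input to the output can be replaced by a hidden unit of fan-in one without changing the class. So the theorem provides an estimate for all two-layer architectures.

We need the packing construction from [5, Theorem 8], in the following form.

**Lemma 7** *Let $F_1,\dots,F_R\subseteq[q]$ and $c_1,\dots,c_R\in\{0,1\}^q$. Suppose that, whenever $u\ne v$, the vectors $c_u$ and $c_v$ differ in at least three coordinates of $F_v$. Then ORs of $R$ threshold units with input sets $F_1,\dots,F_R$ shatter $\sum_u|F_u|$ points of $\{0,1\}^q$.*

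*In particular, if $q\ge2$ and $R\le2^q/q^2$, then ORs of $R$ threshold units shatter $qR$ points of $\{0,1\}^q$.*

**Proof** Give unit $u$ the points obtained from $c_u$ by flipping one coordinate of $F_u$. The condition

$$\sum_{j\in F_u}a_j\,|x_j-(c_u)_j|\le1,\qquad a_j\in\{1,2\},$$

is linear in the binary vector $x$. It accepts the point with coordinate $j$ flipped exactly when $a_j=1$. It rejects the points given to other units, since they differ from $c_u$ in at least two coordinates of $F_u$. So all the points are distinct, and they are shattered.

For the last assertion, take every $F_u=[q]$ and choose the centres greedily. Each excludes $1+q+\binom q2\le q^2$ vectors. □

**Proof (of Theorem 6)** The upper bound is Theorem 5(a). Call a hidden unit *heavy* if its fan-in is at least $8\log W$, which is at least 16. Choose independent uniform centres for the heavy units. An ordered pair $(u,v)$ violates the hypothesis of Lemma 7 with probability at most

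$$d(v)^22^{-d(v)}\le2^{-d(v)/2}\le W^{-4}.$$

Some choice therefore satisfies the hypothesis, and the heavy units have total fan-in at most $V_{\mathbb B}(A)$. By Theorem 5(b), at most $8V_{\mathbb B}(A)\log W$ labelled connections enter the other units. Adding gives $\nu\le9V_{\mathbb B}(A)\log W$. □

## 4 THREE LAYER NETWORKS

With real inputs, the matching number remains useful for one more layer.

**Theorem 8** *If $A$ is a strictly layered three-layer architecture whose second-layer units have fan-in at most $\Delta$, then*

$$\frac{m+\nu}{3\Delta}\le V_{\mathbb R}(A)=O((m+\nu)\log W).$$

**Proof** Theorem 5 gives the upper bound, and also $\nu\le\Delta V_{\mathbb R}(A)$. Labelling one outgoing connection of each $v\in U_1$ by $\{v\}$ shows that $|U_1|\le\nu$. Hence $m\le m_2+\nu$, where $m_2$ is the total fan-in of the first-layer units with at least two inputs. It suffices to show that $m_2\le V_{\mathbb R}(A)$.

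As in [5, Lemma 10], give these units distinct weight vectors $w_v$ of length one, supported on $I(v)$, and threshold 1. Let the later layers compute their OR. In the coordinate subspace of $I(v)$, choose $d(v)$ affinely independent points on the hyperplane $w_v\cdot x=1$. If they are close enough to $w_v$, they lie strictly below all the other hyperplanes. Small perturbations of unit $v$ classify its points arbitrarily and affect no others, so the $m_2$ points are shattered. □

These bounds rely on a single choice of first-layer weights that serves every free set at once. With binary inputs, the demands of different free sets can conflict.

**Theorem 9** *There is a constant $c>0$ for which it is NP-hard to distinguish*

(a) *three-layer architectures with $V_{\mathbb B}(A)\ge cW$ from those with $V_{\mathbb B}(A)\le W^{1-c}$;*

(b) *four-layer architectures with $V_{\mathbb B}(A)\ge cW$ from those with $V_{\mathbb R}(A)\le W^{1-c}$.*

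*This holds for strictly layered architectures whose hidden units have fan-in $O(\log W)$.*

The proof uses two lemmas, which we need again in Section 5. A hypergraph $(\Gamma,E)$ consists of a vertex set $\Gamma$ and a nonempty list $E$ of subsets of $\Gamma$, called edges, possibly with repetitions. Guruswami and Lee [15] prove results like the first lemma with much smaller edges. Any constant edge size suffices here, and this permits a short proof. Its decoding step is of the kind used by Dinur *et al.* [16].

**Lemma 10** *For all integers $k,K\ge2$ there are constants $b$ and $\delta\in(0,1)$ such that, for hypergraphs with edge sizes between $k$ and $b$, it is NP-hard to distinguish the following cases.*

*YES: some $k$-colouring of the vertices puts all $k$ colours in every edge.*

*NO: every $K$-colouring of the vertices leaves at least $\delta|E|$ edges monochromatic.*

**Proof** We use the hardness of Label Cover, which follows from the PCP theorem [17] and parallel repetition [18]. An instance is a bipartite graph with parts $P$ and $P'$, in which every $p\in P$ has $D$ neighbours. Each adjacent pair $p,r$ carries a map $\pi_{pr}:[Q]\to[Q]$, and an assignment $\rho:P\cup P'\to[Q]$ satisfies the pair if $\pi_{pr}(\rho(p))=\rho(r)$. For each $\eta>0$ there are constants $D,Q$ for which it is NP-hard to distinguish instances in which all pairs can be satisfied from those in which at most a fraction $\eta$ can be. Take $\eta=1/(2K^3)$.

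Let $\Gamma$ consist of all $(r,f)$ with $r\in P'$ and $f:[Q]\to[k]$. For $p\in P$, let $\Gamma_p$ contain the $b=Dk^Q$ vertices $(r,f)$ with $r$ adjacent to $p$. Each $a\in[Q]$ defines a colouring

$$(r,f)\mapsto f(\pi_{pr}(a))$$

of $\Gamma_p$. The edges contributed by $p$ are the subsets of $\Gamma_p$ that contain all $k$ colours under each of these $Q$ colourings. There are at most $2^b$ of them, and $\Gamma_p$ is one. If $\rho$ satisfies all pairs, the colouring $(r,f)\mapsto f(\rho(r))$ shows that we are in the YES case.

Suppose instead that at most a fraction $\eta$ can be satisfied, and fix a $K$-colouring of $\Gamma$. Call $p$ *good* if none of its edges is monochromatic. For good $p$ and $j\in[K]$, the vertices of colour $j$ in $\Gamma_p$ do not form an edge of $p$. So there are $a_{pj}\in[Q]$ and $c_{pj}\in[k]$ with

$$f(\pi_{pr}(a_{pj}))\ne c_{pj}\quad\text{for every }(r,f)\in\Gamma_p\text{ of colour }j. \tag{2}$$

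Fix $r\in P'$. For each good neighbour $p$, put $S_{pr}=\{\pi_{pr}(a_{pj}):j\in[K]\}$. No $K$ of these sets are pairwise disjoint. Indeed, if those of $p_1,\dots,p_K$ were, we could choose $f$ with $f(\pi_{p_jr}(a_{p_jj}))=c_{p_jj}$ for every $j$, and (2) would leave $(r,f)$ without a colour. The union $S_r$ of a maximal disjoint subfamily therefore has fewer than $K^2$ elements, and meets every $S_{pr}$.

Assign to each good $p$ the value $a_{pj}$ for a uniform $j$, and to each $r$ with a good neighbour a uniform element of $S_r$, all independently. Assign the other values arbitrarily. Every pair with $p$ good is satisfied with probability at least $K^{-3}$, so at most half of $P$ is good. At least $|P|/2$ of the at most $2^b|P|$ edges are therefore monochromatic, and we can take $\delta=2^{-b-1}$. □

The second lemma restates Zuckerman's construction of extractors of linear degree [19]. The use of such constructions to amplify a hardness gap also follows that paper.

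**Lemma 11** *For all $\alpha,\gamma\in(0,1)$ there is a constant $C_0$ such that the following holds for each fixed integer $C\ge C_0$. Let $E$ be a nonempty list, let $n\ge C_0\log(2|E|)$ be an integer, and put $B=2^n$. In time polynomial in $B$, we can find an integer $t$ with $Cn\le t\le2Cn$ and entries $e_i(\omega)$ of $E$, for $i\in[t]$ and $\omega\in[B]$, with the following property. For any sublists $M_1,\dots,M_t$ of $E$, all but at most $B^\alpha$ values of $\omega$ satisfy*

$$|\{i:e_i(\omega)\in M_i\}|\ge\sum_{i=1}^t\frac{|M_i|}{|E|}-\gamma t. \tag{3}$$

**Proof** For fixed $\alpha,\gamma$ and large $n$, [19] gives a strong extractor with the following parameters. It is a polynomial-time map $\mathrm{Ext}:[2^n]\times[t_0]\to[2^\ell]$, where $t_0=O(n)$ and $\ell\ge\alpha n/2$. If $\omega$ is uniform on any set of size at least $2^{\alpha n}$, and $i$ is independent and uniform on $[t_0]$, then $(i,\mathrm{Ext}(\omega,i))$ is within total variation distance $\gamma/2$ of uniform.

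Choose $C_0$ large enough that this applies, that $t_0\le C_0n$, and that $|E|2^{-\ell}\le\gamma/2$. Let $t$ be the least multiple of $t_0$ that is at least $Cn$. Let $e_i(\omega)$ be the entry numbered $\mathrm{Ext}(\omega,i\bmod t_0)$, modulo $|E|$. For $\omega$ as above and $i$ uniform on $[t]$, the pair $(i,e_i(\omega))$ is within $\gamma$ of uniform. So (3) holds on average over every set of at least $B^\alpha$ values of $\omega$. The set on which it fails must be smaller than this. □

In both reductions, we take the least $n$ that is permitted by Lemma 11, satisfies $B\ge|\Gamma|$, and exceeds a sufficiently large constant. Then $B$ is polynomial in the size of the hypergraph. At the end of each construction we delete any unit with no path to the output. This affects neither the function class nor our estimates of $W$.

**Proof (of Theorem 9)** (a) Apply Lemma 10 with $k=2$ and $K=16$. Apply Lemma 11 to its edge list, with $\alpha=1/2$, $\gamma=\delta/2$ and $C\ge\max(C_0,1/\gamma)$. Put $R=\lfloor4^t/(4t^2)\rfloor$, so that $R\ge B$.

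The inputs are $t$ pairs of *data bits* and $B$ *selector bits*. For each $i\in[t]$ and $v\in\Gamma$, a first-layer unit $g_{iv}$ reads the $i$-th pair. For each $\omega\in[B]$, a first-layer unit $\sigma_\omega$ reads the $\omega$-th selector bit. The second layer has $B$ blocks of $R$ units. Each unit of block $\omega$ reads $\sigma_\omega$ and all $g_{iv}$ with $i\in[t]$ and $v\in e_i(\omega)$. The output unit reads the whole second layer. The hidden units have fan-in $O(t)=O(\log W)$, and

$$W=\Theta(tBR)=O(B^{4C+1}). \tag{4}$$

In the YES case, let $\chi$ be the given 2-colouring, and let $g_{iv}$ copy bit $\chi(v)$ of pair $i$. Every block then receives all $2t$ data bits. A unit of block $\omega$ can compute the AND of its selector bit with any threshold function of the data. Combine each of the $2tR$ data vectors from Lemma 7 with each of the $B$ selector vectors that contain a single 1. With an OR at the output, these points are shattered, so $V_{\mathbb B}(A)\ge2tBR=\Omega(W)$.

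In the NO case, fix the Boolean functions computed by the first layer, in one of $2^{O(tB)}$ ways. For each $i$, colour $v$ by the function that $g_{iv}$ computes. This uses at most 16 colours, so the list $M_i$ of monochromatic edges has size at least $\delta|E|$. By (3), all but at most $B^{1/2}$ blocks $\omega$ have $e_i(\omega)\in M_i$ for at least $\gamma t\ge n$ indices $i$.

For such an index, the units that the block reads from pair $i$ are identical, so together they take at most two values. For any other index they take at most four. The input vector of such a block therefore takes at most $2\cdot4^t/B$ values, and that of any other block at most $2\cdot4^t$.

A block's contribution to the output is a linear combination of the indicators of these values. So the output unit's weighted sum lies in a fixed space of dimension $O(4^tB^{1/2})$. By Lemma 3 and (1),

$$V_{\mathbb B}(A)=O\left(tB+4^tB^{1/2}\log W\right)=O\left(WB^{-1/2}\log^2W\right).$$

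By (4), this is at most $W^{1-c}$ for any fixed $c<1/(8C+2)$ and large $n$. Take $c$ small enough for the YES case as well.

(b) Insert a unit of fan-in one after each input. These units can copy binary inputs, and (4) still holds. On $s$ real points they have at most $(s+1)^{2(2t+B)}$ joint behaviours, which adds only $O(B\log W)$ to the upper bound. □

## 5 DEEPER NETWORKS

With more layers, the gap covers almost the whole range permitted by (1).

**Theorem 12** *For every $\epsilon\in(0,1)$ there is an integer $L$ such that it is NP-hard to distinguish $L$-layer architectures with*

$$V_{\mathbb B}(A)\ge(1-\epsilon)W$$

*from those with*

$$V_{\mathbb R}(A)\le W^\epsilon .$$

*This holds for strictly layered architectures whose hidden units have fan-in $O(\log W)$.*

Since $V_{\mathbb B}\le V_{\mathbb R}$, the theorem applies to both kinds of input. The idea is to arrange copies of the hypergraph in a tree, with nearly all of the weights at the leaves. In the YES case, every leaf can receive the whole input. In the NO case, however the weights are chosen, only a very small subtree receives much information.

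**Proof** Put $k=\lceil16/\epsilon\rceil$ and $K=2^{2^k}$, and take $(\Gamma,E)$, $b$ and $\delta$ from Lemma 10. Apply Lemma 11 with

$$\alpha=1/k,\qquad\gamma=\delta/(2k),\qquad C\ge\max(C_0,1/\gamma).$$

Put $h=kC-2$ and $q=kt$. Then $h$ depends only on $\epsilon$, and

$$(h+2)n\le q=O(n).$$

Implied constants in this proof depend only on $\epsilon$.

*The architecture.* There are $q$ inputs, each read by its own first-layer unit of fan-in one. Let $y\in\{0,1\}^q$ be the output of this layer, and divide its units into $t$ groups of $k$.

Consider the complete $B$-ary tree of depth $h$, in which the children of node $z$ are written $z\omega$, for $\omega\in[B]$. We associate with each node $z$ sets of units $J(z,1),\dots,J(z,t)$, called its *tracks*. The tracks of the root are the $t$ groups. Each remaining hidden unit *belongs* to one node, as follows.

1. If $z$ is internal, then for each $i\in[t]$ and $v\in\Gamma$, a unit $g_{ziv}$ belongs to $z$ and reads $J(z,i)$. The tracks of the children of $z$ are
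$$J(z\omega,i)=\{g_{ziv}:v\in e_i(\omega)\}.$$
2. If $z$ is a leaf, then $q$ *relay units* belong to $z$, with $k$ of them reading each track. In addition, $B$ *memory units* belong to $z$, each reading all $q$ relay units.

The output unit reads all $R=B^{h+1}$ memory units. The architecture is strictly layered, with $L=h+4$ layers.

Each memory unit accounts for $q+2$ weights, including its threshold and outgoing connection. Since $|\Gamma|\le B$, there are $O(nB^h)$ other hidden units, all of fan-in at most $b$. Hence

$$W=(q+2)R+O(nB^h)=(1+o(1))\,qR \tag{5}$$

as $n\to\infty$. The construction takes polynomial time, and the hidden fan-in is $O(n)=O(\log W)$.

*The YES case.* Let $\chi$ be a $k$-colouring that puts every colour in every edge. Let the first layer copy the binary input. Suppose that track $J(z,i)$ contains a copy of each of the $k$ bits of group $i$, as it does at the root. Let $g_{ziv}$ copy bit $\chi(v)$. Then the $i$-th track of each child also contains all $k$ bits. By induction, the relay units of every leaf can reproduce the whole input.

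The network can therefore compute the OR of any $R$ threshold functions on $\{0,1\}^q$. For large $n$ we have $Rq^2\le B^{h+2}\le2^q$, so Lemma 7 and (5) give

$$V_{\mathbb B}(A)\ge qR\ge(1-\epsilon)W.$$

*The NO case.* Fix any weights, and regard all units after the first layer as functions of $y$, where $y$ ranges over the whole of $\{0,1\}^q$. The units of $J(z,i)$ depend only on group $i$, so their output vector takes at most $2^k$ values.

Call a track *thin* if this vector takes at most two values, and *thick* otherwise. Call a node *live* if more than $t/k$ of its tracks are thick, and *dead* otherwise. The root is live. The output of $J(z\omega,i)$ is a function of that of $J(z,i)$, so a thin track remains thin in all descendants. In particular, all ancestors of a live node are live. The number of values taken jointly by the tracks of a dead node is at most

$$2^t\,(2^k)^{t/k}=4^t\le B^{4C}. \tag{6}$$

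**Claim 1** *There are at most $\Lambda=2^{h+1}B^{2C}$ live nodes.*

Let $z$ be a live internal node. For each thick track $i$, colour $v\in\Gamma$ by the Boolean function of group $i$ that $g_{ziv}$ computes. This uses at most $K$ colours, so the list $M_i$ of monochromatic edges has size at least $\delta|E|$. For thin tracks, let $M_i$ be empty.

Call the child $z\omega$ *ordinary* if (3) holds, and *exceptional* otherwise. At most $B^{1/k}$ children are exceptional. If $e_i(\omega)\in M_i$, all units of $J(z\omega,i)$ compute the same function, so that track is thin. Passing from $z$ to an ordinary child therefore reduces the number of thick tracks by at least

$$\delta t/k-\gamma t=\gamma t.$$

It follows that the path from the root to a live node has at most $1/\gamma\le C$ ordinary steps. For paths of length $j\le h$, there are at most $2^j$ ways to specify which steps are ordinary. Each specification allows at most $B^CB^{j/k}\le B^{2C}$ paths to live nodes. Summing over $j$ proves the claim.

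The live nodes depend on the weights, so we must also count the ways in which they can be chosen.

**Claim 2** *As the weights vary, the output unit computes at most $2^{B^{7C}}$ functions of $y$.*

Define the *record* of a weight setting to be the set of live nodes, together with the Boolean function of its own inputs computed by each unit that belongs to a live node. The tree has $2^{O(n)}$ nodes. There are $O(nB)$ units belonging to each node, and each unit has fan-in $O(n)$. By Claim 1 and the remark after Lemma 3, there are $2^{O(\Lambda Bn^3)}$ records.

Since ancestors of live nodes are live, a record determines, as a function of $y$, every unit that belongs to a live node. It therefore determines the memory units of the live leaves, and the tracks of every child of a live node.

Consider a memory unit of a dead leaf, and let $z$ be the first dead node on the path from the root to that leaf. The unit's output is a function of the tracks of $z$. By (6), it is a linear combination of at most $B^{4C}$ functions of $y$, namely the indicators of the joint values of those tracks. The parent of $z$ is live, so the record determines these indicators, and there are at most $\Lambda B$ such nodes $z$.

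For all weight settings with a given record, the output unit's weighted sum, less its threshold, thus lies in one vector space, of dimension at most

$$1+\Lambda B+\Lambda B\cdot B^{4C}=O(B^{6C+1}).$$

Apply Lemma 3 to the $2^q$ values of $y$, and sum over records. The logarithm of the number of functions is $O(n^3B^{6C+1})$. Since $C\ge2$, this is at most $B^{7C}$ for large $n$, which proves the claim.

Finally, suppose that $s$ real points are shattered. The first layer has at most $(s+1)^{2q}$ behaviours on them. By Claim 2 and (1),

$$s\le2q\log(s+1)+B^{7C}=O(n^2)+B^{7C}\le B^{8C}.$$

Since $W\ge B^{h+1}\ge B^{kC/2}$, we obtain $s\le W^{16/k}\le W^\epsilon$. □

**Corollary 13** *Let $V$ be either $V_{\mathbb B}$ or $V_{\mathbb R}$, and let $0<\epsilon<1$. The following hold even for architectures of a fixed depth, depending on $\epsilon$.*

(a) *Unless P = NP, no polynomial-time algorithm always returns a number between $V(A)$ and $W^{1-\epsilon}V(A)$.*

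(b) *Unless NP = coNP, no property of architectures in NP both implies $V(A)<W/2$ and holds for all sufficiently large architectures with $V(A)\le W^\epsilon$.*

**Proof** Apply Theorem 12 with $\epsilon/2$. An algorithm as in (a) returns at least $W/2$ in the YES case and at most $W^{1-\epsilon/2}$ in the NO case, so it decides satisfiability. A property as in (b) holds for exactly the architectures produced from unsatisfiable formulae, which puts unsatisfiability in NP. □

## 6 CONCLUSIONS

For shallow threshold networks, a count of connections, corrected by a matching, determines the VC-dimension to within logarithmic factors. Unless P = NP, no efficiently computable formula does this for three layers with binary inputs, or for four layers with real inputs. At larger constant depths, it is NP-hard to tell whether the sample size needed for learning is at least proportional to $W$ or is $O(W^\epsilon)$.

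Corollary 13(b) also limits methods for proving upper bounds. Cuts, repeated input sets and similar features give short proofs that many weights are redundant. Unless NP = coNP, every system of such proofs fails to establish even the bound $W/2$ for infinitely many architectures whose VC-dimension is at most $W^\epsilon$.

Two cases remain open. We have not settled three-layer networks with real inputs when the second-layer fan-in is large, or when connections skip a layer. We also do not know whether the depth in Theorem 12 must grow as $\epsilon$ decreases.
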